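# A Linear-Width Superposition Theorem with Optimal Smoothness for Metric Spaces and Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct **FOLD** (**F**olded **O**strand **L**andmark **D**ecomposition), an exact representation of Kolmogorov–Arnold type. Its number of terms is linear in the intrinsic dimension, and its outer function inherits the smoothness of the target. For a compact metric space of Nagata dimension $n$ and upper box dimension $D$, we prove four results.
*(i)* There are $8n+2$ fixed Hölder features $\Phi_q$ such that every $\beta$-Hölder function equals $\sum_q g\circ\Phi_q$, with $g$ Hölder of every exponent $\alpha\le1$ below $(1-\varepsilon)\beta/D$. The number of features does not depend on $\varepsilon>0$, and continuous features allow $\varepsilon=0$.
*(ii)* No finite set of features gives an exponent above $\beta/D$.
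*(iii)* On $[0,1]^d$, the representation is computed by a Kolmogorov–Arnold network with $O(d^3)$ edges, depth $O(\log d)$, and a Hölder function on every edge.
*(iv)* Fitting the single univariate function $g$ by least squares approaches the minimax regression exponent.

## 1 Introduction

Kolmogorov (1957) showed that every continuous function on $[0,1]^d$ can be written as

$$f(x)=\sum_{q=1}^{m}g_q(\Phi_q(x)),\tag{1.1}$$

with $m=2d+1$ continuous *features* $\Phi_q(x)=\sum_p\phi_{pq}(x_p)$ that do not depend on $f$. Ostrand (1965) extended (1.1) to every finite-dimensional compact metric space $X$, using $2\dim X+1$ continuous features. In these coordinates, every regression problem is an additive model.

This helps a learner only if the *outer functions* $g_q$ are regular. The classical proofs give no Hölder bound on them, even for smooth $f$. This was one of the reasons Girosi and Poggio (1989) called the theorem irrelevant to learning. Existing remedies make one of three concessions.

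*(i) Exactness.* Approximate versions use smooth functions, but their size grows with the accuracy (Kůrková, 1992; Song et al., 2025).

*(ii) Continuity.* Schmidt-Hieber (2021) transfers Hölder smoothness to the outer function, using a discontinuous feature.

*(iii) The target class.* Montanelli and Yang (2020) and Lai and Shen (2021) obtain rates by assuming that the outer function is well behaved. Lai and Shen leave open which targets satisfy such an assumption.

Kolmogorov–Arnold networks (KANs) renew the question. Their approximation theorem presupposes a regular exact representation, and Liu et al. (2025) ask for a deeper superposition theorem relating depth to smoothness. We consider the following problem.

> Can one fixed superposition, of size polynomial in the dimension and built from Hölder functions, represent every Hölder target exactly? How regular can its outer functions be?

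This paper answers yes and finds the best exponent. The result for (1.1) holds on every compact doubling space.

The difficulty comes from continuity. A feature that gives two neighboring cells different values must pass through all values in between, and there the outer function emits numbers meant for other cells. The classical proofs reduce this error by a constant factor per round, at ever finer scales, which is too slow for a Hölder bound. We use features in pairs whose unwanted contributions cancel.

### 1.1 Our Contribution and Organization

Let $X$ have Nagata dimension $n$ and upper box dimension $D$. Both equal $d$ on a cube or a compact Riemannian $d$-manifold.

*(i)* With $m=8n+2$ Hölder features, every $\beta$-Hölder target has an outer function with exponent arbitrarily close to $\min(\beta/D,1)$. The outer function depends linearly on the target (Theorem 3.1).

*(ii)* The exponent cannot exceed $\beta/D$ for any finite $m$, even with discontinuous features. On cubes, $m$ is optimal up to a constant factor (Theorem 3.2).

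*(iii)* On the cube, the features are computed by a KAN of polynomial size whose edge functions are all Hölder (Theorem 4.1).

*(iv)* Linear least squares on these features attains a regression exponent arbitrarily close to $2\beta/(2\beta+D)$ when $\beta\le D$ (Corollary 4.1).

Section 2 builds partitions of unity at a sequence of scales, colored so that coarse weights are constant on fine cells of the same color. Section 3 encodes each color in two features. Section 4 treats networks and regression, and Section 5 lists limitations.

### 1.2 Related Work

Table 1 compares the closest results. We know of no published exact representation with continuous features, in dimension at least two, that gives Hölder outer functions for all Hölder targets.

**Table 1.** Superposition theorems applied to a $\beta$-Hölder target.

| Result | Domain | Terms | Features | Outer functions |
|---|---|---|---|---|
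| Kolmogorov (1957), Fridman (1967) | cube | $2d+1$ | Lipschitz, additive | continuous |
| Ostrand (1965) | compact metric | $2\dim X+1$ | continuous | continuous |
| Schmidt-Hieber (2021) | cube | $1$ | discontinuous, additive | exponent $\frac{\beta\log2}{d\log3}$ on the Cantor set |
| **FOLD** | compact metric, $n,D<\infty$ | $8n+2$ | Hölder | any $\alpha\le1$ below $\beta/D$ |

**Covers and trees.** Factoring functions through trees goes back to Kolmogorov (1956) and Arnold (1957). Covers in which each point misses few colors are due to Kolmogorov and Ostrand, with metric control by Brodskiy et al. (2008). Lemma 2.1 is a version of this device. Lang and Schlichenmaier (2005) use nested covers to embed snowflakes of spaces of finite Nagata dimension in products of trees. We need, in addition, nested weights that sum exactly to one.

**Reparametrization and entropy.** Kahane (1975) used arc length to make inner functions Lipschitz. We apply a similar change of variable to the outer function. The lower bound is the entropy argument of Vitushkin (1954) and Kolmogorov and Tikhomirov (1959).

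## 2 Laminar Cover Theory

This section constructs the partitions of unity (Theorem 2.1) and expands Hölder functions in them (Lemma 2.2).

Throughout, $(X,\rho)$ is compact with diameter at most $1$. Balls are closed, and $\operatorname{dist}(x,\emptyset)=\infty$. Let $N(r)$ be the least number of $r$-balls covering $X$. The upper box dimension is
$$D=\limsup_{r\to0}\frac{\log N(r)}{\log(1/r)}.$$

For $\theta\in(0,1]$, write $[\varphi]_\theta$ for the $\theta$-Hölder seminorm and $\|\varphi\|_\theta=\|\varphi\|_\infty+[\varphi]_\theta$ for the norm of $C^\theta$. "Hölder" alone means Hölder with some positive exponent. Constants $C$ may depend on $X$ and $\theta$, but not on a level index or a target.

We use three elementary facts.

- **(H1)** If $|\varphi|\le a$ and $\varphi$ is $L$-Lipschitz, then $[\varphi]_\theta\le2a^{1-\theta}L^\theta$.
- **(H2)** If $0\le\chi\le1$ and $|\varphi|\le a$ wherever $\chi>0$, then $[\chi\varphi]_\theta\le[\varphi]_\theta+a[\chi]_\theta$.
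- **(H3)** If at most $M$ terms of a sum are nonzero at each point, its seminorm is at most $2M$ times the largest seminorm of a term.

### 2.1 Covers with Many Colors

**Definition 2.1 (Nagata dimension).** $X$ has *Nagata dimension at most $n$* if there is $\kappa\in(0,1]$ with the following property. For every $r\in(0,1]$, $X$ is covered by $n+1$ families of sets of diameter at most $r$, and distinct sets in one family are at distance at least $\kappa r$.

The Nagata dimension of a doubling space is finite (Lang and Schlichenmaier, 2005) and at most its Assouad dimension (Le Donne and Rajala, 2015). Fix $n$ and $\kappa$ as in the definition, and put $\lambda=\kappa/(48(n+1))$.

**Lemma 2.1 (Lebesgue number in most colors).** *Let $J\ge1$ be an integer, $r\in(0,1]$, and $\ell=\lambda r/J$. There are families $\mathcal V_1,\dots,\mathcal V_J$ of nonempty sets of diameter at most $r$ such that:*

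1. *distinct sets in one family are at distance at least $2\ell$;*
2. *for each $x$, the ball $B(x,\ell)$ lies in a member of $\mathcal V_t$ for all but at most $n$ values of $t$.*

*In particular, each family has at most $N(\ell/2)$ members.*

*Proof.* Take families $\mathcal A_0,\dots,\mathcal A_n$ from Definition 2.1 at scale $r/2$, and let $s=\kappa r/6$. Define
$$h_i=\Big(1-\frac{\operatorname{dist}(\cdot,\bigcup\mathcal A_i)}{s}\Big)_+,\qquad F_i=\frac{\sum_{j<i}h_j}{\sum_jh_j}.$$
The denominator is at least $1$. Hence $0=F_0\le\dots\le F_{n+1}=1$ are Lipschitz with constant $2(n+1)/s=1/(4J\ell)$.

Let $\mathcal V_t$ consist of the nonempty sets
$$\Big\{x:\ \operatorname{dist}(x,A)<s,\ \ F_i(x)\le\tfrac{t-3/4}{J},\ \ F_{i+1}(x)\ge\tfrac{t-1/4}{J}\Big\},\qquad 0\le i\le n,\ A\in\mathcal A_i.$$
Their diameters are at most $r/2+2s\le r$. Two such sets with the same $i$ are at distance at least $s\ge2\ell$. If their indices are $i<i'$, then $F_{i+1}$ differs by at least $1/(2J)$ between them, so their distance is again at least $2\ell$.

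Fix $x$. For all but $n$ values of $t$, the open interval $(\frac{t-1}{J},\frac tJ)$ contains none of $F_1(x),\dots,F_n(x)$. For such $t$, some $i$ satisfies $F_i(x)\le\frac{t-1}J$ and $F_{i+1}(x)\ge\frac tJ$. The two displayed inequalities on $F_i$ and $F_{i+1}$ then hold throughout $B(x,\ell)$. In particular $h_i>0$ there, so each point of the ball is at distance less than $s$ from some $A\in\mathcal A_i$. This $A$ is the same for the whole ball because $\ell<s$. ∎

### 2.2 Laminar Partitions of Unity

Put
$$K=4n+1,\qquad \eta=\frac{\lambda}{3K},\qquad \Lambda_k=\Big(\frac{9K}{\lambda}\Big)^kk!,$$
and fix an integer $A\ge1$ with $\sum_{k\ge1}\Lambda_k2^{-Ak^2}\le\eta/3$.

**Definition 2.2 (Rapid scales).** The scales $r_k=4^{-e_k}$ are *rapid* if the $e_k$ are integers with $e_0=0$ and $e_k-e_{k-1}\ge Ak^2$. We write $\ell_k=3\eta r_k$ and $N_k=N(\ell_k/2)$.

**Theorem 2.1 (Laminar partitions).** *Let $(r_k)$ be rapid. For each level $k\ge1$ and color $t\le K$ there is a family $\mathcal Q_{k,t}$ of at most $N_k$ disjoint nonempty cells of diameter at most $r_k$. Each cell $Q$ carries functions $v_Q,w_Q:X\to[0,1]$ that vanish off $Q$, and the following hold.*

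*(a) For every $k$, $\sum_t\sum_{Q\in\mathcal Q_{k,t}}w_Q=1$. Moreover, $v_Q=1$ wherever $w_Q>0$.*

*(b) If $j<k$, $Q'\in\mathcal Q_{j,t}$ and $Q\in\mathcal Q_{k,t}$, then $v_{Q'}$ and $w_{Q'}$ are constant on $Q$, with values in $r_k\mathbb Z$.*

*(c) For every $\theta<1$ and $Q\in\mathcal Q_{k,t}$, both $[v_Q]_\theta$ and $[w_Q]_\theta$ are at most $Cr_k^{-\theta}$.*

We call property (b) *laminarity*. Cells are always regarded as labeled by their level and color.

*Proof.* At each stage we flatten the earlier functions until few of them vary near any one point. We then give the new cells colors that avoid those few.

Set
$$M_k=2^{e_k-e_{k-1}},\qquad R_k=M_kr_k=r_{k-1}/M_k,\qquad \delta_{jk}=R_k/r_j\quad(1\le j<k).$$
Each $\delta_{jk}$ is a negative power of two, decreases with $k$, and is an integer multiple of $r_k$. The choice of $A$ gives

$$M_k\ge 9K\Lambda_k/\lambda,\qquad \sum_{l>k}3\Lambda_lR_l\le\eta r_k.\tag{2.1}$$

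We build *gates* $y_{j,t}:X\to[0,2]$. Gate $(j,t)$ is created at stage $j$ and modified at each later stage. Its version $y^k_{j,t}$ after stage $k$ will be $(\Lambda_k/r_j)$-Lipschitz. Write
$$S^k_{j,t}=\sum_{s\le t}(y^k_{j,s}-1)_+,\qquad S^k_{j,0}=0.$$
Steps 1–3 describe stage $k$.

**Step 1: Flattening the old gates.** Skip this step if $k=1$. Apply Lemma 2.1 with $r=R_k$ and $J=(k-1)K$, so that $\ell=\lambda R_k/J$. Assign a different family to each old gate.

Consider $y=y^{k-1}_{j,t}$, with family $\mathcal V$ and Lipschitz bound $L=\Lambda_{k-1}/r_j$. For $V\in\mathcal V$, choose $x_V\in V$ and round $y(x_V)$ down to $y_V\in\delta_{jk}\mathbb Z$. Define
$$y^k_{j,t}=y+\sum_{V\in\mathcal V}\chi_V\,(y_V-y),\qquad \chi_V=\big(1-\operatorname{dist}(\cdot,V)/\ell\big)_+.$$

The sets $\{\chi_V>0\}$ are disjoint. So the new gate takes values in $[0,2]$ and equals $y_V$ on $V$. Where $\chi_V>0$ we have $\rho(\cdot,x_V)\le2R_k$, and hence $|y_V-y|\le2LR_k+\delta_{jk}\le3LR_k$. Thus

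$$\|y^k_{j,t}-y^{k-1}_{j,t}\|_\infty\le3\Lambda_kR_k/r_j.\tag{2.2}$$

By (H2) and (H3), the new Lipschitz constant is at most $L(3+6J/\lambda)\le\Lambda_k/r_j$.

The operation is also local. If $y$ equals a constant in $\delta_{jk}\mathbb Z$ on $B(x,2R_k)$, then its value at $x$ does not change.

**Step 2: Free colors.** Call an old gate $(j,t)$ *frozen at $x$* if $y^k_{j,t}$ equals a constant in $\delta_{jk}\mathbb Z$ on $B(x,2r_k)$. By (2.1), the radius $\ell$ of Step 1 is at least $2r_k$. Therefore at most $n$ old gates are not frozen at $x$.

Call color $t$ *free at $x$* if, for every $j<k$, gate $(j,t)$ is frozen at $x$ and at least one of the following holds:

- **(F1)** all gates of level $j$ are frozen at $x$;
- **(F2)** $y^k_{j,t}(x)\le1$;
- **(F3)** the interval $[S^k_{j,t-1}(x),S^k_{j,t}(x)]$ is at distance more than $\delta_{jk}/3$ from $1$.

The unfrozen gates exclude at most $n$ colors, and (F1) fails on at most $n$ levels. Fix such a level $j$. A frozen gate violating (F2) has an interval of length at least $\delta_{jk}$. These intervals have disjoint interiors, so at most two of them violate (F3). In total, at most $3n$ colors are not free at $x$.

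**Step 3: New cells and gates.** Apply Lemma 2.1 with $r=r_k$ and $J=K$, which gives radius $\ell_k$. Let $\mathcal Q_{k,t}$ consist of those members of the $t$-th family that contain a point where $t$ is free. Let $U_{k,t}$ be their union.

Since $K>3n+n$, every $x$ has a color $t$ with $B(x,\ell_k)\subset U_{k,t}$. Define
$$y^k_{k,t}=\min\Big\{2,\ \Big(\frac{6\operatorname{dist}(\cdot,X\setminus U_{k,t})}{\ell_k}-2\Big)_+\Big\}.$$
Its Lipschitz constant is at most $6/\ell_k\le\Lambda_k/r_k$. On $B(x,\eta r_k)$ it is identically $0$ if $x\notin U_{k,t}$, and identically $2$ if $B(x,\ell_k)\subset U_{k,t}$.

**Step 4: Passing to the limit.** By (2.1) and (2.2), each gate converges uniformly to a limit $y_{j,t}$, with

$$\|y_{j,t}-y^k_{j,t}\|_\infty\le r_k/r_j.\tag{2.3}$$

Iterating the locality in Step 1, and using $\sum_{l>k}2R_l\le\eta r_k$, gives a persistence property:

> **(P)** If $k\ge j$ and $y^k_{j,t}$ equals a constant in $\delta_{j,k+1}\mathbb Z$ on $B(x,\eta r_k)$, then $y_{j,t}(x)$ equals that constant.

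By Step 3 and (P), $y_{j,t}$ vanishes off $U_{j,t}$, and $\max_ty_{j,t}=2$ everywhere.

The modification of gate $(j,t)$ at stage $l>j$ has size at most $3\Lambda_l/M_l$ and Lipschitz constant at most $2\Lambda_l/r_j$. Since $M_l\ge2^{l^2}$, (H1) gives, for $\theta<1$,

$$[y_{j,t}]_\theta\le Cr_j^{-\theta}\Big(1+\sum_l\Lambda_lM_l^{\theta-1}\Big)\le Cr_j^{-\theta}.\tag{2.4}$$

**Step 5: The weights.** Let $S_{j,t}=\lim_kS^k_{j,t}$. For $Q\in\mathcal Q_{j,t}$ define
$$W_{j,t}=\min(S_{j,t},1)-\min(S_{j,t-1},1),\qquad w_Q=\mathbf 1_QW_{j,t},\qquad v_Q=\mathbf 1_Q\min(y_{j,t},1).$$
We have $S_{j,K}\ge1$ and $0\le W_{j,t}\le(y_{j,t}-1)_+$, which proves (a). Part (c) follows from (2.4), because the gate vanishes off $U_{j,t}$ and its cells are $2\ell_j$-separated.

For (b), let $Q\in\mathcal Q_{k,t}$, let $t$ be free at $x\in Q$, and let $j<k$. By (P), every gate of level $j$ that is frozen at $x$ has limit equal on $Q$ to its stage-$k$ value at $x$. This applies in particular to $y_{j,t}$.

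Under (F1), $W_{j,t}$ is therefore constant on $Q$. Under (F2), it vanishes on $Q$. Under (F3), the Lipschitz bound, (2.3) and (2.1) give
$$|S_{j,s}(x')-S^k_{j,s}(x)|\le2K\Lambda_kr_k/r_j\le\delta_{jk}/3\qquad(x'\in Q,\ s\le K).$$
So either $S_{j,t}\le1$ throughout $Q$, and then $W_{j,t}=(y_{j,t}-1)_+$ there, or $S_{j,t-1}\ge1$ throughout $Q$, and then $W_{j,t}=0$ there.

In every case $y_{j,t}$ and $W_{j,t}$ are constant on $Q$, with values in $\delta_{jk}\mathbb Z\subset r_k\mathbb Z$. If $y_{j,t}$ vanishes on $Q$, then (b) is immediate. Otherwise $Q\subset U_{j,t}$. Since $r_k<2\ell_j$, the cell $Q$ lies in a single cell of $\mathcal Q_{j,t}$, and (b) follows. ∎

### 2.3 Landmark Expansions

The features of Section 3 reproduce the weights up to a small error. The next lemma absorbs that error. It also shows why the weights must sum exactly to one: this keeps the growth of the residual's Hölder norm to a constant factor per level.

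**Lemma 2.2 (Stable expansion).** *Fix $\theta\in(0,1)$ and rapid scales. For each $k$, let $(w_Q)_{Q\in\mathcal Q_k}$ be a finite partition of unity on $X$. Assume that $w_Q$ vanishes off $Q$, that $\operatorname{diam}Q\le r_k$, that $[w_Q]_\theta\le Cr_k^{-\theta}$, and that each point lies in at most $C$ cells of $\mathcal Q_k$. Suppose the functions $\tilde w_Q$ satisfy*

$$\Big\|\sum_{Q\in\mathcal Q_k}c_Q(\tilde w_Q-w_Q)\Big\|_\theta\le Cr_k\max_Q|c_Q|\quad\text{for all real }c_Q.\tag{2.5}$$

*Then every $f\in C^\theta(X)$ has a uniformly convergent expansion*

$$f=\sum_{k\ge1}\sum_{Q\in\mathcal Q_k}c_Q\tilde w_Q,\qquad \max_{Q\in\mathcal Q_k}|c_Q|\le C^kr_{k-1}^\theta\|f\|_\theta.\tag{2.6}$$

*The coefficients are linear in $f$ and do not depend on $\theta$.*

*Proof.* Choose a landmark $x_Q$ in each cell. Put $f_0=f$, and for $Q\in\mathcal Q_k$ set
$$c_Q=f_{k-1}(x_Q),\qquad f_k=f_{k-1}-\sum_{Q\in\mathcal Q_k}c_Q\tilde w_Q.$$
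Because the weights sum to one,
$$f_k=\sum_Qw_Q\big(f_{k-1}-f_{k-1}(x_Q)\big)-\sum_Qc_Q(\tilde w_Q-w_Q).$$
The first sum has size at most $r_k^\theta[f_{k-1}]_\theta$. By (H2) and (H3), its seminorm is at most $C[f_{k-1}]_\theta$. Together with (2.5), this gives
$$\|f_k\|_\theta\le C\|f_{k-1}\|_\theta,\qquad \|f_k\|_\infty\le Cr_k^\theta\|f_{k-1}\|_\theta.$$
Hence $\|f_k\|_\infty\le C^kr_k^\theta\|f\|_\theta$, which tends to zero and bounds the coefficients of level $k+1$. ∎

## 3 Representation Guarantees

We now encode all levels of one color in two features (Proposition 3.1). A change of variable then makes the outer function Hölder (Theorem 3.1).

### 3.1 Folding

Fix a color $t$, and abbreviate $\mathcal Q_k=\mathcal Q_{k,t}$ in this subsection. Define

$$\tau_0=1,\qquad P_k=r_k^2\tau_{k-1},\qquad \tau_k=\frac{P_k}{5(N_k+1)}.\tag{3.1}$$

**Proposition 3.1 (Two features per color).** *There are a Hölder map $\Psi=(\Psi^-,\Psi^+):X\to\mathbb R^2$, functions $G_Q:\mathbb R\to\mathbb R$, and nondecreasing $\tau_k^{-1}$-Lipschitz functions $V_k:\mathbb R\to[0,3^kN_k]$ with the following properties.*

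*(a) If $G=\sum_{Q\in\mathcal Q_k}c_QG_Q$ with $|c_Q|\le1$, then $|G|\le1$ and*
$$|G(z)-G(z')|\le|V_k(z)-V_k(z')|.$$

*(b) The functions $\tilde w_Q=G_Q\circ\Psi^+-G_Q\circ\Psi^-$ satisfy (2.5) for every $\theta<1$.*

*Proof.* At each level, the two coordinates of $\Psi$ travel together to a slot reserved for the current cell, and then separate by an amount proportional to its weight. We then fold the line at that slot, so that later levels see the two coordinates as equal again.

**Step 1: The invariant.** We construct maps $\Psi_k:X\to\mathbb R^2$ and continuous maps $\pi_k:\mathbb R\to\mathbb R$. The map $\pi_k$ will be at most $3^k$-to-one. It will send each interval between consecutive points of $\tau_k\mathbb Z$ isometrically onto another such interval.

A *$k$-edge* is a diagonal of a square of the grid $(\tau_k\mathbb Z)^2$ all of whose points $(u,u')$ satisfy $\pi_k(u)=\pi_k(u')$. The invariant is that every point of $\Psi_k(X)$ lies on a $k$-edge. Start with $\Psi_0=0$ and $\pi_0=\mathrm{id}$.

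**Step 2: Adding a level.** The map $\Psi_{k-1}$ will be a linear combination of the earlier functions $v_{Q'}$ and $w_{Q'}$. By laminarity, it has a constant value $p_Q$ on each $Q\in\mathcal Q_k$.

Choose a $(k-1)$-edge containing $p_Q$. The map $(u,u')\mapsto\pi_{k-1}(u)$ sends this edge isometrically, in the maximum norm, onto an interval of the grid $\tau_{k-1}\mathbb Z$. Within that interval, choose a subinterval $[iP_k,(i+1)P_k]$, $i\in\mathbb Z$, containing the image of $p_Q$.

Number the cells by distinct integers $\iota(Q)\in\{1,\dots,N_k\}$, and put
$$z_Q=iP_k+5\iota(Q)\tau_k.$$
These slots are at least $5\tau_k$ from one another and from $\tau_{k-1}\mathbb Z$. Let $\bar p_Q$ be the point of the chosen edge with image $z_Q$. Then $\bar p_Q\in(\tau_k\mathbb Z)^2$ and $\|\bar p_Q-p_Q\|_\infty\le P_k$.

Near each coordinate of $\bar p_Q$, the slope of $\pi_{k-1}$ is $\pm1$. We can therefore choose $o_Q\in\{\pm\tau_k\}^2$ so that, applying $\pi_{k-1}$ coordinatewise,

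$$\pi_{k-1}(\bar p_Q+w\,o_Q)=(z_Q-w\tau_k,\ z_Q+w\tau_k)\qquad(0\le w\le1).\tag{3.2}$$

Define
$$\Psi_k=\Psi_{k-1}+\sum_{Q\in\mathcal Q_k}\zeta_Q,\qquad \zeta_Q=v_Q\,(\bar p_Q-p_Q)+w_Q\,o_Q.$$
If all level-$k$ weights of this color vanish at $x$, then $\Psi_k(x)$ lies on a $(k-1)$-edge. If $w_Q(x)>0$, then $v_Q(x)=1$ and $\Psi_k(x)=\bar p_Q+w_Q(x)o_Q$.

**Step 3: The fold.** Let $Z_k$ be continuous, with $Z_k(0)=0$, slope $-1$ on the intervals $(z_Q,z_Q+\tau_k)$, and slope $+1$ elsewhere. Put $\pi_k=Z_k\circ\pi_{k-1}$.

On each of the disjoint intervals $[z_Q-\tau_k,z_Q+2\tau_k]$, the map $Z_k$ has three monotone pieces and stays between its endpoint values. Outside them it is increasing. Hence $Z_k$ is at most three-to-one, and $\pi_k$ has the properties required in Step 1.

Every $(k-1)$-edge is a union of $k$-edges. Also $Z_k(z_Q-s)=Z_k(z_Q+s)$ for $0\le s\le\tau_k$, so by (3.2) the segment from $\bar p_Q$ to $\bar p_Q+o_Q$ is a $k$-edge. This restores the invariant.

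**Step 4: Reading the weights.** Let $H_Q$ be the tent of height $1$ with peak at $z_Q+\tau_k$ and support $[z_Q,z_Q+2\tau_k]$. Set $G_Q=H_Q\circ\pi_{k-1}$. The two cases at the end of Step 2, together with (3.2), give

$$G_Q\circ\Psi_k^+-G_Q\circ\Psi_k^-=w_Q\quad\text{on all of }X.\tag{3.3}$$

The functions $G_Q$ of level $k$ have disjoint supports. Since $\pi_{k-1}$ has slopes $\pm1$ and is at most $3^{k-1}$-to-one, the union $E_k$ of these supports has length at most $3^kN_k\tau_k$. Any $G$ as in (a) satisfies $|G'|\le\tau_k^{-1}\mathbf 1_{E_k}$ almost everywhere. So (a) holds with
$$V_k(z)=\tau_k^{-1}\,\big|E_k\cap(-\infty,z]\big|.$$

**Step 5: The effect of later levels.** For $Q\in\mathcal Q_l$, Theorem 2.1(c) gives
$$\|\zeta_Q\|_\theta\le CP_l/r_l=Cr_l\tau_{l-1}.$$
By (H3), $\Psi_k$ converges in $C^\theta$, for each $\theta<1$, to a map $\Psi$.

Take $G$ as in (a), and put $F(u,u')=G(u')-G(u)$. This function is $(2/\tau_k)$-Lipschitz. Since $\Psi_{l-1}=p_Q$ on $Q\in\mathcal Q_l$,
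$$F\circ\Psi-F\circ\Psi_k=\sum_{l>k}\sum_{Q\in\mathcal Q_l}\big[F(p_Q+\zeta_Q)-F(p_Q)\big].$$
Each bracket vanishes off $Q$ and has $C^\theta$ norm at most $Cr_l\tau_{l-1}/\tau_k\le Cr_l$. By (H3), the whole sum has norm at most $C\sum_{l>k}r_l\le Cr_k$. With (3.3), this proves (b). ∎

### 3.2 The Representation Theorem

The functions $G_Q$ are far too steep to give a good exponent directly. Their total variation, however, is small: $3^kN_k$ at level $k$, against a slope of $\tau_k^{-1}$. We exploit this by stretching the line where they vary.

**Theorem 3.1 (Linear width and optimal smoothness).** *Let $X$ be a compact metric space of Nagata dimension at most $n$ and upper box dimension $D\in(0,\infty)$. For every $\varepsilon\in[0,1)$ there are continuous features $\Phi_1,\dots,\Phi_{8n+2}:X\to[0,1]$ and a linear operator $T$ such that every Hölder function $f$ on $X$ satisfies*

$$f=\sum_{q=1}^{8n+2}(Tf)\circ\Phi_q.\tag{3.4}$$

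*Moreover:*

*(a) $T:C^\beta(X)\to C^\alpha[0,1]$ is bounded whenever $\alpha,\beta\in(0,1]$ and $\alpha D<(1-\varepsilon)\beta$.*

*(b) If $\varepsilon>0$, the features are Hölder.*

*(c) Every continuous $f$ equals $\sum_qg\circ\Phi_q$ for some continuous $g$.*

*Proof.* **Step 1: Scales.** If $\varepsilon=0$, take $e_k=Ak^3$. Otherwise take $e_k=\lceil E(1+\varepsilon/2)^k\rceil$ for $k\ge1$, with $E$ large enough that the scales are rapid. In both cases

$$e_k/e_{k-1}\to1+\varepsilon/2,\qquad C^k=r_k^{-o(1)},\qquad N_k\le r_k^{-D-o(1)}.\tag{3.5}$$

Apply Theorem 2.1, and then Proposition 3.1 to each color $t$, obtaining $\Psi_t$ and $V_{k,t}$.

**Step 2: Stretching the line.** Put
$$\mu_k=\frac{r_k^{\varepsilon D/2}}{6^kN_k},\qquad \sigma_t(z)=z+\sum_{k\ge1}\mu_kV_{k,t}(z).$$
The $k$-th term is at most $2^{-k}r_k^{\varepsilon D/2}$. Hence $\sigma_t$ is an increasing homeomorphism of $\mathbb R$.

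For $G$ as in Proposition 3.1(a), the function $G\circ\sigma_t^{-1}$ is bounded by $1$ and is $\mu_k^{-1}$-Lipschitz. By (H1),

$$\|G\circ\sigma_t^{-1}\|_\alpha\le3\mu_k^{-\alpha}.\tag{3.6}$$

**Step 3: Summing the levels.** Given $\alpha,\beta$ as in (a), choose $\theta<\beta$ with $\alpha D<(1-\varepsilon)\theta$. Apply Lemma 2.2 to $f\in C^\beta(X)$, using the cells of all colors, and define
$$g_t=\sum_k\sum_{Q\in\mathcal Q_{k,t}}c_Q\,G_Q\circ\sigma_t^{-1}.$$
By (2.6), (3.5) and (3.6), the $k$-th term has $C^\alpha$ norm at most
$$3C^kr_{k-1}^\theta\mu_k^{-\alpha}\|f\|_\beta\le r_k^{\,\theta/(1+\varepsilon/2)-\alpha D(1+\varepsilon/2)-o(1)}\|f\|_\beta.$$
The limiting exponent is positive because $(1+\varepsilon/2)^{-2}\ge1-\varepsilon$. So $f\mapsto g_t$ is a bounded linear map into $C^\alpha$, and (2.6) becomes
$$f=\sum_{t=1}^K\big[g_t\circ\sigma_t\circ\Psi_t^+-g_t\circ\sigma_t\circ\Psi_t^-\big].$$

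There are $2K=8n+2$ bounded features $\sigma_t\circ\Psi_t^\pm$. Rescale and translate them into disjoint closed subintervals of $[0,1]$, and call the results $\Phi_q$. On each subinterval, let $Tf$ be the correspondingly rescaled $\pm g_t$. Extend it affinely across the gaps and by constants at the ends. This proves (3.4) and (a).

**Step 4: Regularity of the features.** Let $\varepsilon>0$. By (3.1) and (3.5),
$$\log(1/\tau_k)=O\Big(\sum_{j\le k}e_j\Big)=O(e_k),$$
so $\tau_k^{-1}\le r_k^{-B}$ for some $B$. By (H1),
$$[\mu_kV_{k,t}]_\gamma\le2r_k^{(1-\gamma)\varepsilon D/2-B\gamma}.$$
This is summable for small $\gamma>0$. Thus $\sigma_t$ is Hölder on bounded intervals, which proves (b).

**Step 5: Continuous targets.** For a nonzero Lipschitz function $\varphi$, start the recursion in Lemma 2.2 at a level $k_0$ instead of at level $1$. The coefficients at level $k_0$ are at most $\|\varphi\|_\infty$. The coefficient bounds of the later levels have a sum that tends to zero as $k_0\to\infty$. Hence $\varphi$ has a continuous outer function of size at most $2\|\varphi\|_\infty$.

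Every continuous $f$ is a sum of Lipschitz functions $\varphi_i$ with $\sum_i\|\varphi_i\|_\infty<\infty$. Summing their outer functions proves (c). ∎

### 3.3 Matching Lower Bound

**Theorem 3.2 (Optimality).** *Let $\alpha,\beta\in(0,1]$, and let $\Phi_1,\dots,\Phi_m:X\to[0,1]$ be arbitrary maps. Suppose every $f\in C^\beta(X)$ has the form (1.1) with $g_q\in C^\alpha[0,1]$. Then $\alpha D\le\beta$. If $X=[0,1]^d$ and the features are continuous, then also $m\ge d$.*

*Proof.* Consider the targets that have a representation with all $\|g_q\|_\alpha\le B$. They form a convex symmetric subset of $C^\beta(X)$, which is closed by the Arzelà–Ascoli theorem. By Baire's theorem, for some $B$ this set contains the ball of radius $3$.

Take a maximal $2r$-separated set $x_1,\dots,x_M$, where $r\le1$. Then $M\ge N(2r)$. The $2^M$ functions
$$\sum_{i\in I}\big(r-\rho(\cdot,x_i)\big)_+^\beta,\qquad I\subset\{1,\dots,M\},$$
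have $C^\beta$ norm at most $3$, and any two differ by at least $r^\beta$ in the uniform norm.

The unit ball of $C^\alpha[0,1]$ has a uniform $\delta$-net of size $\exp(O(\delta^{-1/\alpha}))$ (Kolmogorov and Tikhomirov, 1959). With $\delta=r^\beta/(3mB)$, distinct functions above must use distinct $m$-tuples of net elements. Therefore $N(2r)=O(r^{-\beta/\alpha})$, and $D\le\beta/\alpha$.

Finally, the features separate points because Hölder functions do. A continuous injection of $[0,1]^d$ into $\mathbb R^m$ requires $m\ge d$. ∎

**Remark 3.1 (The number of terms).** Representing all continuous functions on $[0,1]^d$, $d\ge2$, requires $2d+1$ continuous features (Sternfeld, 1985). Theorem 3.1 uses fewer than four times that number, however small $\varepsilon$ is.

## 4 Networks and Regression

So far the features are functions on $X$ with no prescribed form. On the cube, with the maximum metric, we now compute them from univariate Hölder functions and addition.

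A *KAN* is a layered network in which each edge applies a univariate function and each node sums its incoming edges. Its depth is the number of layers of edges. Regularity of an edge function refers to a compact interval containing its inputs.

### 4.1 A Two-Variable Block

We first need a block of constant size. Its exponent does not affect the outer function of the final network, so we make no attempt to optimize it.

**Lemma 4.1 (Two variables).** *There are Hölder functions $\phi_i,\psi_i:[0,1]\to\mathbb R$, $i\le400$, such that every Hölder function on $[0,1]^2$ equals*
$$\sum_{i=1}^{400}g_i\big(\phi_i(x_1)+\psi_i(x_2)\big)$$
*for some Hölder functions $g_i$.*

*Proof.* **Step 1: Inner functions.** Apply Theorem 2.1 to $[0,1]$, so that $K=5$ and $N_k\le C/r_k$. Take $e_k=18^kE$ for $k\ge1$, with $E$ a large integer. In this proof, replace (3.1) by
$$\tau_0=1,\qquad P_k=r_k\tau_{k-1},\qquad \tau_k=P_k/(8N_k^2).$$
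For large $E$ we have $\tau_k^{-1}\le\prod_{j\le k}r_j^{-4}\le r_k^{-5}$.

Number the cells of $\mathcal Q_{k,t}$ by distinct $\iota(Q)\in\{0,\dots,N_k-1\}$. Put $\xi_{1,Q}=8\tau_k\iota(Q)$ and $\xi_{2,Q}=N_k\xi_{1,Q}$. Summing over all $k$ and all $Q\in\mathcal Q_{k,t}$, define
$$a_t=\sum\tau_kw_Q,\qquad b_t=\sum\tau_kv_Q,\qquad u_{p,t}=\sum\xi_{p,Q}v_Q\quad(p=1,2).$$
These functions and their partial sums are uniformly bounded in $C^{3/4}$. Truncating after level $k$ changes each by at most $2P_{k+1}$.

Write $\Delta_hG(z)=G(z+h)-G(z)$. For colors $t_1,t_2$, set
$$\mathcal SG(x_1,x_2)=\Delta_{a_{t_1}(x_1)}\Delta_{b_{t_1}(x_1)}\Delta_{a_{t_2}(x_2)}\Delta_{b_{t_2}(x_2)}G\big(u_{1,t_1}(x_1)+u_{2,t_2}(x_2)\big).$$
This expands into $16$ terms of the required form, so the $25$ pairs of colors give $400$ terms. Let $\mathcal S_k$ be the same operator with the inner functions truncated after level $k$.

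**Step 2: Reading products.** Fix a Lipschitz function $H$ supported in $[-1,5]$ with $H(s)=s^4/24$ on $[0,4]$. For $Q_p\in\mathcal Q_{k,t_p}$, let $G_{Q_1Q_2}$ be the $P_k$-periodization of
$$z\mapsto H\big((z-\xi_{1,Q_1}-\xi_{2,Q_2})/\tau_k\big).$$
For fixed $k,t_1,t_2$, these functions have disjoint supports. We claim that

$$\mathcal S_kG_{Q_1Q_2}(x_1,x_2)=w_{Q_1}(x_1)\,w_{Q_2}(x_2).\tag{4.1}$$

First suppose that all level-$k$ weights of color $t$ vanish at $x$. We show that the truncated value of $a_t(x)$ or $b_t(x)$ lies in $P_k\mathbb Z$. Let $j\le k$ be the last level at which $x$ lies in a cell $Q'$ of color $t$. If there is none, then $a_t(x)=0$. Otherwise, by laminarity, the levels before $j$ contribute multiples of $P_j$, and there are two cases.

- If $w_{Q'}(x)=0$, then $a_t(x)\in P_j\mathbb Z\subset P_k\mathbb Z$.
- If $w_{Q'}(x)>0$, then $j<k$ and $b_t(x)\in\tau_j+P_j\mathbb Z\subset P_k\mathbb Z$.

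If this situation occurs in either variable, the left side of (4.1) vanishes by periodicity, and the right side is zero too.

Otherwise each $x_p$ has a level-$k$ cell $Q'_p$ of color $t_p$ with positive weight. Modulo $P_k$, the truncated values are then
$$a_{t_p}=\tau_kw_{Q'_p}(x_p),\qquad b_{t_p}=\tau_k,\qquad u_{p,t_p}=\xi_{p,Q'_p}.$$
All $16$ arguments lie in $\xi_{1,Q'_1}+\xi_{2,Q'_2}+[0,4\tau_k]$ modulo $P_k$. The fourth difference of $s^4/24$ is the product of its four steps. This proves (4.1).

**Step 3: The error.** Let $G$ be a combination of the level-$k$ functions $G_{Q_1Q_2}$ with coefficients at most $1$ in absolute value. It is bounded by $C$ and is $(C/\tau_k)$-Lipschitz. Hence $e=\mathcal SG-\mathcal S_kG$ satisfies
$$\|e\|_\infty\le CP_{k+1}/\tau_k=Cr_k^{18},\qquad [e]_{3/4}\le Cr_k^{-5}.$$
Since $[e]_{1/2}\le(2\|e\|_\infty)^{1/3}[e]_{3/4}^{2/3}$, we obtain $\|e\|_\theta\le Cr_k$ for all $\theta\le1/2$.

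Lemma 2.2 therefore applies on the square, with weights (4.1) and $\tilde w_{Q_1\times Q_2}=\mathcal SG_{Q_1Q_2}$. For a target in the unit ball of $C^\theta$ and $k\ge2$, the level-$k$ outer function has $C^\alpha$ norm at most $C^kr_k^{\theta/18-5\alpha}$. This is summable for $\alpha=\theta/100$. ∎

### 4.2 Polynomial-Size Networks

Because the features of Theorem 3.1 are themselves Hölder, they are admissible targets for the same theorem in lower dimensions. This gives a recursion.

**Theorem 4.1 (A deep Kolmogorov–Arnold theorem).** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is a KAN on $[0,1]^d$ with $O(d^2)$ nodes, $O(d^3)$ edges and depth $2\lceil\log_2d\rceil+2$, where the implied constants are absolute, such that:*

*(a) all edge functions before the last layer are fixed and Hölder;*

*(b) the last layer has $8d+2$ edges, all carrying one function $g$;*

*(c) every $f\in C^\beta([0,1]^d)$, $0<\beta\le1$, is computed exactly by a $g$ that depends linearly on $f$ and lies in $C^\alpha$ for every $0<\alpha<(1-\varepsilon)\beta/d$.*

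*Proof.* The cube has $n=D=d$. It suffices to compute the $8d+2$ features of Theorem 3.1 in depth $2\lceil\log_2d\rceil+1$. For $d=1$ they are univariate, and one layer suffices.

For $d>1$, split the input as $(x',x'')$, with $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ coordinates. By induction, compute the features $\Phi'_q(x')$ and $\Phi''_s(x'')$ of the two smaller cubes, padding with identity edges if their depths differ. Let $T'$ and $T''$ be the corresponding operators.

Let $F$ be one of the required features on $[0,1]^d$, and suppose it is $\gamma$-Hölder. Its mixed difference over increments of lengths $h',h''$ in the two blocks is at most
$$2[F]_\gamma\min(h',h'')^\gamma\le2[F]_\gamma(h'h'')^{\gamma/2}.$$
So $x''\mapsto F(\cdot,x'')$ is a Hölder map into $C^{\gamma/2}$. Since $T'$ is linear and bounded from $C^{\gamma/2}$ to a Hölder space,
$$F_1(z,x'')=T'[F(\cdot,x'')](z)$$
is jointly Hölder. The same argument shows that $F_2(z,z')=T''[F_1(z,\cdot)](z')$ is Hölder on $[0,1]^2$.

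Applying (3.4) twice and then Lemma 4.1 gives
$$F(x',x'')=\sum_{q,s}F_2\big(\Phi'_q(x'),\Phi''_s(x'')\big)=\sum_{q,s}\sum_{i=1}^{400}g_i\big(\phi_i(\Phi'_q(x'))+\psi_i(\Phi''_s(x''))\big).$$

The $O(d^2)$ arguments of the $g_i$ do not depend on $F$, so one layer computes them all. A second layer, with $O(d^3)$ edges, computes all $8d+2$ features. Summing these costs over the binary recursion gives the stated size and depth. ∎

**Remark 4.1 (Three layers).** If the fixed edge functions need only be continuous, apply Kolmogorov's theorem to each feature instead. This gives a KAN with layer widths $(d,\,2d+1,\,8d+2,\,1)$ that satisfies (b) and (c), even with $\varepsilon=0$.

### 4.3 Additive Regression

Let $h_0,\dots,h_M$ be the piecewise linear hat functions on the uniform grid of $[0,1]$. Let $\mathcal L_M$ be the span of the $M+1$ fixed functions $\sum_qh_i\circ\Phi_q$.

**Corollary 4.1 (Regression rate).** *Take $X,\varepsilon,\alpha,\beta$ as in Theorem 3.1(a). Observe $s\ge2$ independent samples from a distribution on $X\times\mathbb R$ with bounded conditional variance and regression function $f$, where $\|f\|_\beta\le B$. Let $\hat f$ be the least-squares fit in $\mathcal L_M$, truncated to $[-B,B]$, with $M=\lceil(s/\log s)^{1/(2\alpha+1)}\rceil$. Then, uniformly over the design distribution $\nu$,*
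$$\mathbb E\|\hat f-f\|_{L^2(\nu)}^2=O\Big(\Big(\frac{\log s}{s}\Big)^{2\alpha/(2\alpha+1)}\Big).$$

*Proof.* Theorem 11.3 of Györfi et al. (2002) bounds the risk of truncated least squares on a linear space of dimension $p$ by
$$C\max(\sigma^2,B^2)\,\frac{p(1+\log s)}{s}+8\inf_h\|h-f\|_{L^2(\nu)}^2.$$
Here $\sigma^2$ bounds the conditional variance and $h$ ranges over the space. Its Euclidean formulation applies to $X$ through a Borel embedding in $\mathbb R$. Replacing $Tf$ in (3.4) by its linear interpolant gives an element of $\mathcal L_M$ with uniform error $O(M^{-\alpha})$. The choice of $M$ balances the two terms. ∎

When $\beta\le D$, taking $\varepsilon$ small and $\alpha$ close to $\beta/D$ brings the exponent arbitrarily close to $2\beta/(2\beta+D)$. On the cube this is the minimax exponent (Stone, 1982).

## 5 Discussion

An exact superposition can have Hölder features, a number of terms linear in the dimension, and an outer function almost as regular as entropy permits. The two dimensions of the domain play separate roles: the Nagata dimension controls the number of features, and the box dimension determines the outer exponent. Neither refers to an ambient space. The curse of dimensionality remains in that exponent, as Theorem 3.2 shows it must.

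**Limitations.**

- The features are not sums of univariate functions. Theorem 4.1 uses logarithmic depth, and we claim nothing about Kolmogorov's two-layer form with $2d+1$ terms.
- The Hölder exponents obtained for the features and the fixed edges are small, and depend on the dimension and on $\varepsilon$. We do not bound their Hölder constants, or the norm of $T$, polynomially in $d$.
- Only targets with $\beta\le1$ are treated, and the endpoint $\alpha=\beta/D$ is not decided.

**Future work.** The next questions are whether $8n+2$ can be lowered to Ostrand's $2n+1$ at the same exponent, and whether the features can be made Lipschitz.
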